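\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\D{\mathcal{D}}
\def\L{\mathcal{L}}
\def\K{\mathcal{K}}
\def\Q{\mathcal{Q}}
\def\T{\mathcal{T}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\newcommand{\loss}{\mathrm{loss}}

\title{Data Selection from Uncoordinated Streams: A Fourth-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $M$ agents select data from separate streams without hearing from one another, submodular maximization with a large fixed budget loses a factor of order $\sqrt M$. Werner, Angelopoulos, Bates and Jordan judge a selected set after the fact, against the best set of the same size, and prove a loss of $O(M)$. We determine the optimal loss under their benchmark when the output size may lie anywhere in a window $[k,K]$. For wide windows it is $\Theta(M^{1/4})$, polynomially below the fixed-budget barrier. A deterministic one-pass threshold algorithm attains this loss. No uncoordinated protocol improves on it by more than a constant, even offline and with unlimited computation. More precisely, if $K/k=M^s$, the optimal exponent is $\frac12-\frac s4$ for $s\le\frac23$ and $\frac14+(1+o(1))\frac{\pi^2}{64s^2}$ for large $s$. Finally, agents that share a random seed attain the fourth root in expectation, up to logarithms, with irrevocable decisions and no communication at all. Deterministic agents in that setting must lose a factor $M$.
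\end{abstract}

\section{Introduction}\label{sec:intro}
Devices that filter their own data streams cannot tell which of their points are duplicated elsewhere. They therefore keep points that are redundant and discard points that nobody else has. The cost of this ignorance is usually measured at a budget fixed in advance. A threshold rule, however, lets the data decide how many points are kept. Accordingly, Werner et al.\ \cite{werner} compare the selected set with the best set \emph{of the size that was actually selected}. In this paper we ask how much a lack of coordination costs under that benchmark.

Let $\D=\D^1\cup\dots\cup\D^M$ be the union of $M\ge2$ arbitrary streams, let $f$ be a monotone submodular value function, and let
\[
V(n)\triangleq\max\{f(S):S\subseteq\D,\ |S|\le n\}.
\]
The same-size benchmark needs some restriction on the size, since the empty set and the whole of $\D$ are both optimal for their sizes. We let the analyst specify a \emph{window} $[k,K]$. The output $\L$ has at most $K$ points and is charged for at least $k$:
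\begin{equation}\label{eq:loss}
\loss(\L)\triangleq\frac{V(\max\{k,|\L|\})}{f(\L)}.
\end{equation}
The case $K=k$ is the usual fixed-budget problem. Unlike in a bicriteria guarantee, a larger output has to compete with a larger optimum.

For their routine \texttt{DMGT} (dynamic marginal gain thresholding) with uniform thresholds, Werner et al.\ bound the same-size ratio by $2M$. With a central filter their bound is at best of order $\min(M,|\L|)$. Offline algorithms achieve $O(\sqrt M)$ at any fixed budget \cite{cover}, and for large fixed budgets this order is optimal. We show that the square root cannot be forced at all budgets at once. In every sufficiently wide window, a threshold algorithm returns a set with
\begin{equation}\label{eq:intro}
f(\L)\ \ge\ \frac{1}{24\,M^{1/4}}\;V(\max\{k,|\L|\}),
\end{equation}
and the exponent $1/4$ is optimal. Table~\ref{tab:main} summarizes the results.

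\begin{table}[t]
\centering
\caption{Optimal loss for $k\ge M$ and $\log(K/k)=\Omega(\log^{3/2}M)$, given a constant-factor estimate of $V(k)$. The notation $\tilde\Theta$ hides powers of $\log M$.}\label{tab:main}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Role of the central agent} & \textbf{Deterministic} & \textbf{Shared random seed}\\
\hline
None: the output is everything the agents select & $\Theta(M)$ & $\tilde\Theta(M^{1/4})$\\
\hline
Accepts or rejects each point irrevocably & $\Theta(M^{1/2})$ & $\tilde\Theta(M^{1/4})$\\
\hline
Keeps several candidate sets and returns one & $\Theta(M^{1/4})$ & $\Theta(M^{1/4})$\\
\hline
\end{tabular}
\end{table}

\paragraph{Source of the Fourth Root.} Suppose that all agents use a threshold of about $V(n)/n$ and together select $rn$ points, where $1\le r\le M$. Up to constants, the pool of all selected points has value at least $V(n)$. The busiest agent alone holds $rn/M$ points of value at least $(r/M)V(n)$. If the budget is exactly $n$, thinning the pool loses $r$ and using one agent loses $M/r$, which balance at $\sqrt M$. Now suppose that $V(y)=\sqrt y$, and judge each of the two sets at its own size. The losses become $\sqrt r$ and $\sqrt{M/r}$, which balance at $M^{1/4}$. A general curve $V$ is no power law, and nobody observes it. Our main task is to find, from the selected points alone, a size inside the window at which nearly the same estimate holds.

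\subsection{Related work}\label{sec:related}
Threshold rules are standard in streaming submodular maximization. Lemma~\ref{lem:threshold} below, and the device of running a geometric grid of thresholds, follow Badanidiyuru et al.\ \cite{sieve}. The distributed model and the same-size benchmark are those of \cite{werner}.

For a fixed budget $k$ and an arbitrary partition, the loss of offline distributed greedy selection was bounded by $O(\min(M,k))$ in \cite{greedi} and by $O(\min(M,\sqrt k))$ in \cite{barbosa}. Its tight order is $\sqrt{\min(M,k)}$ \cite{cover}. These analyses already compare the best single machine with the pool, and Lemma~\ref{lem:survive} is a version of that comparison for all output sizes. Indyk et al.\ \cite{indyk} proved an $\tilde\Omega(\sqrt k)$ lower bound for composable core-sets. Assadi and Khanna \cite{assadi} proved polynomial lower bounds for general protocols with boundedly many rounds. The basic block in our lower bound uses their idea of hiding a globally special set among locally identical ones. Constant factors are possible if the data are first shuffled among the machines \cite{barbosa,mirrokni}, which our agents cannot do. Greedy agents with limited knowledge of each other's choices are studied in \cite{grimsman}.

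The closest work in spirit is the budget-smoothed analysis of Rubinstein and Zhao \cite{rubinstein}. They observe that hard instances are sensitive to the budget, and show that a random budget improves the constant $1-1/e$. Like them, we build hard instances by adding up instances at different scales. In our setting the obstacle is missing information, the algorithm chooses the size, and the improvement is in the exponent. We know of no earlier guarantee below $\sqrt M$ for uncoordinated selection of large sets from arbitrary streams.

Three tools come from other fields. The eigenvector in Theorem~\ref{thm:every} is of the kind studied in nonlinear Perron--Frobenius theory \cite{gaubert}. Our sine weights and the $1/s^2$ correction parallel the analysis of fronts with a cutoff by Brunet and Derrida \cite{brunet}. The use of Ramsey's theorem to make an algorithm order-invariant is standard in distributed computing \cite{naor}.

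\subsection{Our contribution}\label{sec:contribution}
\begin{enumerate}
\item We give a deterministic one-pass algorithm with loss $O(M^{1/4})$ on arbitrary streams, and a matching lower bound for all uncoordinated protocols (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item We determine how much freedom in the size this requires. A polynomial ratio $K/k$ gives loss $O(M^{1/4+\epsilon})$. Loss $O(M^{1/4})$ is possible exactly when $\log(K/k)=\Omega(\log^{3/2}M)$. For every window with $k\ge M$, the same algorithm with suitable weights is optimal up to a factor $O(\log(2K/k))$ (Theorem~\ref{thm:every}).
\item We show that a shared random seed can replace the central agent at a polylogarithmic cost (Theorem~\ref{thm:seed}). We also find the optimal order of the loss for both deterministic, fully online architectures of \cite{werner} (Theorem~\ref{thm:det}).
\end{enumerate}

\section{Theory and Methods}\label{sec:methods}
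\subsection{Submodularity and Uncoordinated Protocols}\label{sec:model}
Write $f(x|S)\triangleq f(S\cup\{x\})-f(S)$. We assume that $f$ is monotone and submodular, that is, $f(x|S)\ge f(x|T)\ge0$ for $S\subseteq T$ and $x\notin T$. We also assume $f(\emptyset)=0$; adding a nonnegative constant to $f$ only decreases \eqref{eq:loss}. Different arrivals count as different points even if their features coincide. The window has integer endpoints $1\le k\le K$, and we put
\[
s\triangleq\log_M(K/k),\qquad \K\triangleq\{k,2k,4k,\dots\}\cap[k,K].
\]
Setting thresholds requires some knowledge of scale, so the algorithms receive numbers $v>0$ and $\Delta\ge1$ with $v\le V(k)\le\Delta v$. The estimate may be very coarse: the loss in Theorem~\ref{thm:upper} does not depend on $\Delta$.

\begin{definition}[Uncoordinated protocol]\label{def:protocol}
Each agent forwards at most $B$ of its points. It chooses them using only its own stream, $f$, the parameters above, and a random seed shared by all agents. The capacity $B$ may be any finite function of $M,k,K,\Delta$. The output $\L$ consists of at most $K$ forwarded points. The protocol \emph{has loss $\alpha$} if $\E[1/\loss(\L)]\ge1/\alpha$ on every instance. We write $\alpha^*(M,k,K)$ for the infimum of the achievable losses when $\Delta=1$.
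\end{definition}

This definition is generous, which strengthens the lower bounds. An agent may read its whole stream before choosing, and whoever picks $\L$ from the forwarded points may know the entire instance. Our algorithms use neither freedom. They are built from the routine $\texttt{DMGT}(\tau,c)$ of \cite{werner}, with a uniform threshold $\tau$ and a cap $c$. It starts from $A=\emptyset$ and adds each arriving point $x$ for which $|A|<c$ and $f(x|A)>\tau$.

\subsection{Windowed DMGT with Filtering}\label{sec:filter}
In Algorithm~\ref{alg:window}, each agent decides immediately and irrevocably whether to forward a point. The central agent maintains a candidate $S_\ell$ for each size $\ell\in\K$. It does not know $V$, so it cannot compute the losses of its candidates. Instead it multiplies their values by weights that depend only on the size, and returns the candidate with the highest score.

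\begin{algorithm}
\caption{\texttt{Windowed DMGT}}\label{alg:window}
\textbf{Input} Streams $\{\D^j\}_{j\in[M]}$; value function $f$; window $[k,K]$; estimate $v,\Delta$; weights $w:\K\to\R_{\ge0}$
\begin{algorithmic}[1]
\State Let $\T$ be the set of integer powers of $2$ in $[\,v/(9K\sqrt M),\ \Delta v/k\,]$.
\State Each agent runs $\texttt{DMGT}(\tau,K)$ for all $\tau\in\T$ in parallel, and forwards a point if any run selects it.
\State The central agent runs $\texttt{DMGT}(\tau,\ell)$ on the forwarded points for all $(\tau,\ell)\in\T\times\K$ in parallel.
\State For each $\ell\in\K$, let $S_\ell$ be the most valuable central set with cap $\ell$.
\State \Return $\L=S_n$, where $n\in\K$ maximizes $w(n)f(S_n)$.
\end{algorithmic}
\end{algorithm}

Every participant stores $O(K\log(\Delta MK/k))$ points. The design problem is the choice of weights. For $s>1$ define
\begin{equation}\label{eq:delta}
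\theta(s)\triangleq\frac{s}{4\pi}\tan\frac{\pi}{2s},\qquad
\delta(s)\triangleq\theta(s)\ln\sec\frac{\pi}{2s},
\end{equation}
so that $\delta(s)\sim\pi^2/(64s^2)$ as $s\to\infty$. We use two profiles on the real interval $[k,K]$:
\begin{equation}\label{eq:weights}
W_{\rm root}(y)\triangleq\sqrt{k/y},\qquad
W_{\rm sine}(y)\triangleq\sqrt{k/y}\,\Big(\sin\frac{\pi\log_M(y/k)}{s}\Big)^{\theta(s)\ln M}.
\end{equation}
The weights of a profile $W$ are $w(\ell)=\max\{W(y):y\in[\ell,2\ell]\cap[k,K]\}$. The square root comes from the example in Section~\ref{sec:intro}. The sine factor penalizes the ends of the window, where the pool may be too large or the busiest agent's set too small.

\begin{theorem}[Fourth-root guarantee of \texttt{Windowed DMGT}]\label{thm:upper}
For all streams and every interleaving of their arrivals, Algorithm~\ref{alg:window} returns at most $K$ points, and:
\begin{enumerate}
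\item[(a)] with profile $W_{\rm root}$, $\ \loss(\L)\le18\,M^{\max\{1/2-s/4,\;1/3\}}$;
\item[(b)] with profile $W_{\rm sine}$ and $s>1$, $\ \loss(\L)\le18\,M^{1/4+\delta(s)}$.
\end{enumerate}
In particular, (b) gives $\loss(\L)\le24\,M^{1/4}$ whenever $s\ge\max\{2,\sqrt{\ln M}\}$.
\end{theorem}
\begin{proof} See \ref{proof:upper}. \end{proof}

\subsection{Optimality}\label{sec:optimal}
The exponent $1/4$ and the leading term of $\delta(s)$ are both forced. We state the lower bounds for $k\ge M$, the regime in which every agent can contribute to an optimal set.

\begin{theorem}[Lower bounds for all uncoordinated protocols]\label{thm:lower}
Let $k\ge M$. The following bounds hold even for weighted coverage functions.
\begin{enumerate}
\item[(a)] For every $K$, $\ \alpha^*(M,k,K)\ge M^{1/4}/600$.
\item[(b)] For every $\epsilon>0$ there is an $s_0$, depending only on $\epsilon$, such that for $s\ge s_0$,
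\[
\alpha^*(M,k,K)\ge\tfrac1{600}\,M^{\frac14+(1-\epsilon)\frac{\pi^2}{64s^2}}.
\]
\item[(c)] For $s\le2$, $\ \alpha^*(M,k,K)\ge M^{1/2-s/4}/(12|\K|)$.
\end{enumerate}
\end{theorem}
\begin{proof} See \ref{proof:lower}. \end{proof}

For intermediate $s$ we do not have a closed form for the optimal exponent. Even there, nothing beyond a change of weights is needed.

\begin{theorem}[Near optimality in every window]\label{thm:every}
For all $K\ge k\ge M$ there are weights, depending only on $M,k,K$, with which Algorithm~\ref{alg:window} satisfies $\loss(\L)\le108\,|\K|\,\alpha^*(M,k,K)$ on every instance.
\end{theorem}
\begin{proof} See \ref{proof:every}. \end{proof}

\subsection{Windowed DMGT without a Central Agent}\label{sec:seed}
If points are labeled as soon as they are selected, every selected point should count toward $|\L|$. This is the setting of \texttt{Distributed DMGT} in \cite{werner}. Algorithm~\ref{alg:seed} modifies that algorithm by drawing the common threshold at random and letting only a random fraction of the agents take part. No messages are sent.

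\begin{algorithm}
\caption{\texttt{Seeded DMGT}}\label{alg:seed}
\textbf{Input} Streams $\{\D^j\}_{j\in[M]}$; value function $f$; window $[k,K]$; estimate $v,\Delta$; integer $\beta\ge2$
\begin{algorithmic}[1]
\State Let $K'=\lfloor K/M\rfloor$ and $\Q=\{1,\beta,\beta^2,\dots\}\cap[1,M]$.
\State Let $\T_\beta$ be the set of integer powers of $\beta$ in $[\,v/(2\beta K'),\ \Delta v/k\,]$.
\State Use the shared seed to draw $(\tau,q)$ uniformly from $\T_\beta\times\Q$.
\State Each agent is active independently with probability $1/q$. Active agents run $\texttt{DMGT}(\tau,K')$.
\State \Return the union $\L$ of the selected sets.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Fourth-root guarantee of \texttt{Seeded DMGT}]\label{thm:seed}
Suppose that $s'\triangleq\log_M(K'/k)>1$. Algorithm~\ref{alg:seed} always selects at most $K$ points. On every instance, with probability at least $1/(3|\T_\beta||\Q|)$,
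\[
\loss(\L)\le8\beta^2|\Q|\,M^{1/4+\delta(s')}.
\]
\end{theorem}
\begin{proof} See \ref{proof:seed}. \end{proof}

Two parameter choices are of interest when $\Delta\le M^{O(1)}$. In both, a window that is wider than needed is first narrowed.
\begin{enumerate}
\item With $\beta=2$ and $s'=\Theta(\sqrt{\log M})$, we get $\E[1/\loss(\L)]=\Omega(M^{-1/4}\log^{-7/2}M)$. By Theorem~\ref{thm:lower}(a), a central agent could improve only the logarithm.
\item With $\beta=\lceil M^{\epsilon/4}\rceil$ and $s'=\lceil\epsilon^{-1/2}\rceil+1$, the loss is $O_\epsilon(M^{1/4+\epsilon})$ with probability bounded below independently of $M$.
\end{enumerate}
These are not high-probability guarantees. Some randomness is nevertheless necessary. Call a protocol \emph{fully online} if every participant, including the central agent if there is one, accepts or rejects each point on arrival, using only the points it has received so far.

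\begin{theorem}[Deterministic fully online selection]\label{thm:det}
Let $K\ge k\ge M$ and $\Delta=1$. The optimal loss of a deterministic, fully online protocol lies
\begin{enumerate}
\item[(a)] between $M$ and $4M$ if the output is the union of the agents' selections;
\item[(b)] between $\sqrt M/10$ and $4\sqrt M$ if the output is the set accepted by a central agent.
\end{enumerate}
\end{theorem}
\begin{proof} See \ref{proof:det}. \end{proof}

Thus the factor $M$ in Theorem~1 of \cite{werner} is unavoidable for deterministic agents, whatever threshold schedules they use.

\subsection{Examples of Size Windows}\label{sec:examples}
Throughout these examples $k\ge M$.
\paragraph{Fixed Budget.} For $K=k$, Theorems~\ref{thm:upper}(a) and~\ref{thm:lower}(c) recover the familiar order $\Theta(\sqrt M)$.
\paragraph{Narrow.} For $K/k\le M^{2/3}$, the optimal loss is $\sqrt M/(K/k)^{1/4}$ up to a factor $O(\log(2K/k))$. Any polynomial freedom in the size therefore gives a polynomial gain.
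\paragraph{Polynomial.} The ratios $K/k=M^{2/3}$, $M^2$ and $M^4$ give losses $O(M^{1/3})$, $O(M^{0.306})$ and $O(M^{0.261})$.
\paragraph{Wide.} Theorems~\ref{thm:upper}(b) and~\ref{thm:lower}(b) give
\[
\alpha^*(M,k,K)=\Theta(M^{1/4})\cdot\exp\Big(\Big(\frac{\pi^2}{64}+o(1)\Big)\frac{\ln^3M}{\ln^2(K/k)}\Big)\qquad\text{as }s\to\infty.
\]
Since $\alpha^*$ is nonincreasing in $K$, it follows that as $M\to\infty$ we have $\alpha^*=O(M^{1/4})$ if and only if $\log(K/k)=\Omega(\log^{3/2}M)$.

\newpage
\appendix
\section{Proofs}\label{apx:proofs}
\subsection{Basic facts}\label{proof:basic}
\paragraph{Thinning.} If $|S|\le y$, then for every integer $\ell\ge1$ some subset of $S$ with at most $\ell$ points has value at least $\min(\ell/y,1)f(S)$. Indeed, write $f(S)$ as a telescoping sum of marginal gains and keep the points with the $\ell$ largest gains. By submodularity, deleting the other points does not decrease these gains.

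We extend $V$ to real arguments by linear interpolation. Thinning gives $(i+1)V(i)\ge iV(i+1)$, so each linear piece has a nonnegative intercept. Hence $V(y)$ is nondecreasing and $V(y)/y$ is nonincreasing.

\begin{lemma}\label{lem:threshold}
Run $\texttt{DMGT}(\tau,c)$ separately on one or more streams. Let $P$ be the union of the selected sets, and let $V$ be the optimal value curve of the union of these streams. Then the first $i$ points selected by any one run have value at least $\tau i$, and for real $0<y\le c$,
\[
f(P)\ge\min\{\tau y,\ V(y)-\tau y\}.
\]
\end{lemma}
\begin{proof}
The first claim follows from the selection rule. If some run reaches its cap, then $f(P)\ge\tau c\ge\tau y$. Otherwise, every point outside $P$ had marginal gain at most $\tau$ given a subset of $P$, and hence given $P$. Thus $V(i)\le f(P)+\tau i$ for all integers $i\ge0$, and interpolation extends this to $y$.
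\end{proof}

The following function governs both the upper and the lower bounds. For $r\in[1,M]$ and $y>0$, let
\begin{equation}\label{eq:psi}
\psi_r(y)\triangleq\max\Big\{\underbrace{\min(y,\,r/M)}_{\text{one agent}},\ \underbrace{\min(y/r,\,1)}_{\text{the pool}}\Big\}.
\end{equation}
It is nondecreasing in $y$, and it satisfies $0<\psi_r\le1$, $\psi_r(2y)\le2\psi_r(y)$, $\psi_r(1)\ge M^{-1/2}$, and $\psi_1(y)=\min(y,1)$.

\subsection{Proof of Theorem \ref{thm:upper}}\label{proof:upper}
\begin{lemma}\label{lem:survive}
In Algorithm~\ref{alg:window}, for every $n\in\K$ there is an $r\in[1,M]$ such that
\[
f(S_\ell)\ge\tfrac19\,V(n)\,\psi_r(\ell/n)\qquad\text{for all }\ell\in\K.
\]
\end{lemma}
\begin{proof}
Let $g(\ell)$ be the largest value of at most $\ell$ forwarded points. Let $\tau$ be the power of $2$ in $\big(\frac{V(n)}{3n},\frac{2V(n)}{3n}\big]$. It belongs to $\T$ because $v/K\le V(n)/n\le\Delta v/k$. Let $P$ be the union of the agents' sets at this threshold. Lemma~\ref{lem:threshold} gives $f(P)\ge V(n)/3$. Some agent holds at least $|P|/M$ points of $P$. Taking a prefix of that agent's set, or thinning $P$, shows that
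\begin{equation}\label{eq:two-options}
g(\ell)\ge\max\Big\{\tau\min\Big(\ell,\frac{|P|}{M}\Big),\ f(P)\min\Big(\frac{\ell}{|P|},1\Big)\Big\}.
\end{equation}
If $n\le|P|\le Mn$, take $r=|P|/n$. Otherwise one of the two terms is at least $\frac13V(n)\min(\ell/n,1)$, and we take $r=1$. In both cases $g(\ell)\ge\frac13V(n)\psi_r(\ell/n)$ for all $\ell$.

The case $n=k$ of this bound gives $g(\ell)\ge g(k)\ge v/(3\sqrt M)$ for $\ell\in\K$. Also $g(\ell)/\ell\le V(\ell)/\ell\le\Delta v/k$. So $\T$ contains the power of $2$ in $\big(\frac{g(\ell)}{3\ell},\frac{2g(\ell)}{3\ell}\big]$. Lemma~\ref{lem:threshold}, applied to the central stream, now gives $f(S_\ell)\ge g(\ell)/3$.
\end{proof}

Call weights $w\not\equiv0$ \emph{$\lambda$-admissible} if for all $n\in\K$ and $r\in[1,M]$ there is an $\ell\in\K$ with $w(\ell)\psi_r(\ell/n)\ge w(n)/\lambda$.

\begin{lemma}\label{lem:admissible}
With $\lambda$-admissible weights, Algorithm~\ref{alg:window} has $\loss(\L)\le9\lambda$.
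\end{lemma}
\begin{proof}
Let $n$ be the size chosen by the algorithm. All candidates have positive value by Lemma~\ref{lem:survive}, so $w(n)>0$. Take $r$ from Lemma~\ref{lem:survive} for this $n$, and then $\ell$ from admissibility. Then
\begin{align*}
w(n)f(S_n)&\ge w(\ell)f(S_\ell) &&\text{choice of $n$}\\
&\ge\tfrac19\,w(\ell)\psi_r(\ell/n)V(n) &&\text{Lemma~\ref{lem:survive}}\\
&\ge\tfrac1{9\lambda}\,w(n)V(n). &&\text{admissibility}
\end{align*}
Divide by $w(n)$ and use $\max\{k,|S_n|\}\le n$.
\end{proof}

It remains to check admissibility. Say that a profile $W$ has \emph{exponent $\rho$} if for all $y\in[k,K]$ and $r\in[1,M]$ there is a $y'\in[k,K]$ with
\begin{equation}\label{eq:profile}
W(y')\,\psi_r(y'/y)\ge M^{-\rho}\,W(y).
\end{equation}
The weights of such a profile are $2M^\rho$-admissible. Indeed, given $n$ and $r$, choose $y\ge n$ with $W(y)=w(n)$, then $y'$ as in \eqref{eq:profile}, and then $\ell\in\K$ with $\ell\le y'<2\ell$. We have $w(\ell)\ge W(y')$ and $\psi_r(y'/y)\le\psi_r(2\ell/n)\le2\psi_r(\ell/n)$. So a profile with exponent $\rho$ gives loss at most $18M^\rho$.

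From now on we use logarithmic coordinates:
\[
y=kM^x,\qquad r=M^b,\qquad a=1-b,\qquad\text{with }x\in[0,s]\text{ and }a,b\in[0,1].
\]

\begin{proof}[Proof of part (a)]
Let $\rho=\max\{\frac12-\frac s4,\frac13\}$ and $W=W_{\rm root}$. Moving from $x$ down to $x-\min(a,x)$ and using the first term of \eqref{eq:psi} gives \eqref{eq:profile} with exponent $a-\frac12\min(a,x)$. Moving up to $x+\min(b,s-x)$ and using the second term gives exponent $b-\frac12\min(b,s-x)$. If both exponents exceeded $\rho$, then
\[
a>\min\{2\rho,\ \rho+x/2\}\qquad\text{and}\qquad b>\min\{2\rho,\ \rho+(s-x)/2\}.
\]
Adding these gives $1>\min\{3\rho,\,2\rho+s/2\}\ge1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:sine}
Let $s>1$ and $\rho=\frac14+\delta(s)$, and extend $W=W_{\rm sine}$ by zero outside $[k,K]$. For all $y\in(k,K)$ and $r\in[1,M]$,
\[
\max\Big\{\frac rM\,W\Big(\frac{yr}{M}\Big),\ W(yr)\Big\}\ge M^{-\rho}\,W(y).
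\]
\end{lemma}
\begin{proof}
Put $\omega=\pi/s\in(0,\pi)$, $C=\cot(\omega/2)$ and $\kappa=2\omega C$. Then $\theta(s)=1/(2\kappa)$ and $e^{-2\kappa\delta(s)}=\cos(\omega/2)$. For $0<x<s$,
\[
\log_M W(kM^x)=-\frac x2+\frac{1}{2\kappa}\ln\sin(\omega x).
\]
Write $a=\frac12+z$ and $b=\frac12-z$, where $|z|\le\frac12$. The points $yr/M$ and $yr$ have coordinates $x-a$ and $x+b$. If the lemma fails, then taking logarithms gives
\begin{equation}\label{eq:fail}
\sin(\omega(x-a))<e^{\kappa z}\cos(\omega/2)\sin(\omega x),\qquad
\sin(\omega(x+b))<e^{-\kappa z}\cos(\omega/2)\sin(\omega x).
\end{equation}
These inequalities also hold if $x-a\le0$ or $x+b\ge s$, respectively. In that case the left side is nonpositive, because $a,b\le1<s$.

Since $a+b=1$, we have the identity
\[
\sin(\omega b)\sin(\omega(x-a))+\sin(\omega a)\sin(\omega(x+b))=\sin\omega\,\sin(\omega x).
\]
The coefficients $\sin(\omega b)$ and $\sin(\omega a)$ are nonnegative and not both zero. Substituting \eqref{eq:fail} and dividing by $\sin\omega\,\sin(\omega x)>0$ gives
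\[
1<\frac{\sin(\omega b)e^{\kappa z}+\sin(\omega a)e^{-\kappa z}}{2\sin(\omega/2)}
=\cos(\omega z)\cosh(\kappa z)-C\sin(\omega z)\sinh(\kappa z)\triangleq\Gamma(z).
\]
The function $\Gamma$ is even and $\Gamma(0)=1$. For $0\le z\le\frac12$ we have $\omega z<\pi/2$, and
\begin{align*}
\frac{\Gamma'(z)}{\cos(\omega z)\cosh(\kappa z)}
&=C\omega\tanh(\kappa z)-(\omega+C\kappa)\tan(\omega z) &&\kappa-C\omega=C\omega\\
&\le C\omega\kappa z-(\omega+C\kappa)\omega z\ \le\ 0. &&\tanh t\le t\text{ and }\tan t\ge t
\end{align*}
Hence $\Gamma\le1$ on $[-\frac12,\frac12]$, a contradiction.
\end{proof}

\begin{proof}[Proof of part (b)]
For $y\in\{k,K\}$, \eqref{eq:profile} is trivial because $W(y)=0$. Otherwise let $y'\in\{yr/M,yr\}$ attain the maximum in Lemma~\ref{lem:sine}. Then $W(y')>0$, so $y'$ lies in the window. Since $\psi_r(r/M)\ge r/M$ and $\psi_r(r)=1$, \eqref{eq:profile} holds with $\rho=\frac14+\delta(s)$.

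For the last assertion of the theorem, put $t=\pi/(2s)$, so that
\[
s^2\delta(s)=\frac{\pi^2}{32}\cdot\frac{\tan t}{t}\cdot\frac{\ln\sec t}{t^2}.
\]
The last two factors have power series with nonnegative coefficients, so they increase with $t$. For $s\ge2$ this gives $s^2\delta(s)\le4\delta(2)=(\ln2)/\pi<\frac14$. If also $s^2\ge\ln M$, then $18M^{\delta(s)}\le18e^{1/4}<24$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{proof:lower}
We first construct instances on which no protocol can improve on the curve $\psi_r$ of Lemma~\ref{lem:survive}. Points are subsets of a fixed universe of weighted atoms, and $f(S)$ is the weight of the union of $S$. Only the streams are random, so knowing $f$ reveals nothing about them. Fix a large integer $N$.

\paragraph{Blocks.} A block has two parameters: a power of two $R\ge2$ and a number $p>0$. Choose $d\ge2$ such that $\mathbb F_R^d$ has $N$ distinct hyperplanes $E_1,\dots,E_N$ through the origin. The block has $(M+R-1)R^{d-1}$ atoms, each of weight $pR^{1-d}$. Partition them uniformly at random into \emph{private parts} $Z_1,\dots,Z_M$ of weight $p$ each and a \emph{common part} $Z_0$ of weight $(R-1)p$.

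Independently for each agent $j$, draw a uniform index $i_j\in[N]$. Then draw a uniform bijection $\sigma_j:\mathbb F_R^d\to Z_0\cup Z_j$ subject to $\sigma_j(E_{i_j})=Z_j$. Agent $j$ receives the points $\sigma_j(E_1),\dots,\sigma_j(E_N)$, in this order. Call $\sigma_j(E_{i_j})$ \emph{special} and the other points \emph{ordinary}. The block has three properties.
\begin{enumerate}
\item[(i)] Every point has weight $p$, and the $M$ special points are disjoint.
\item[(ii)] Every ordinary point has weight exactly $p/R$ outside $Z_0$, since two distinct hyperplanes share $R^{d-2}$ vectors.
\item[(iii)] The sequence received by agent $j$ is independent of $i_j$. Indeed, given $i_j$, the law of $\sigma_j$ is invariant under permutations of the atoms. So it is uniform over all injections from $\mathbb F_R^d$ to the atoms, whatever the value of $i_j$.
\end{enumerate}

\paragraph{Layers.} Let $n\ge M$ be an integer, $r\in[1,M]$ and $h>0$. An \emph{$(n,r,h)$-layer} consists of $\lceil n/M\rceil\le2n/M$ independent blocks on disjoint atoms, with $p=h/n$ and with $R$ the power of two in $(r,2r]$. By (i), it contains $n$ disjoint points of total value $h$. Its common parts have total weight at most $4hr/M$, and its private parts have total weight at most $2h$. By (i) and (ii), any set of at most $\ell$ ordinary points of the layer has value at most
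\begin{equation}\label{eq:layer}
\min\Big(\frac{h\ell}{n},\frac{4hr}{M}\Big)+\min\Big(\frac{h\ell}{nr},2h\Big)\le6h\,\psi_r(\ell/n).
\end{equation}

\begin{lemma}\label{lem:layers}
Let $k\ge M$. Suppose that numbers $h_n>0$ and $r_n\in[1,M]$, for $n\in\K$, satisfy
\begin{equation}\label{eq:dual}
\sum_{n\in\K}h_n\,\psi_{r_n}(\ell/n)\le h_\ell/\lambda\qquad\text{for all }\ell\in\K.
\end{equation}
Then $\alpha^*(M,k,K)\ge\lambda/12$.
\end{lemma}
\begin{proof}
Concatenate independent $(n,r_n,h_n)$-layers on disjoint atoms, one for each $n\in\K$. Every outcome has $V(k)=k\max_n h_n/n$, so the estimate $v=V(k)$ carries no information.

Fix a protocol of capacity $B$. Condition on the seed and on the stream of agent $j$. This fixes the points it forwards, and by (iii) each of them is special with probability $1/N$. So with probability at least $1-MB/N$, no agent forwards a special point. On this event, choose $\ell\in\K$ with $\ell\le\max\{k,|\L|\}<2\ell$. Then
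\begin{align*}
f(\L)&\le6\sum_{n\in\K}h_n\psi_{r_n}(2\ell/n) &&\text{by \eqref{eq:layer}}\\
&\le12h_\ell/\lambda &&\text{by \eqref{eq:dual} and $\psi_r(2y)\le2\psi_r(y)$}\\
&\le12\,V(\max\{k,|\L|\})/\lambda. &&\text{special points of layer $\ell$}
\end{align*}
Some fixed instance therefore has $\E[1/\loss(\L)]\le12/\lambda+MB/N$. Let $N\to\infty$.
\end{proof}

In the rest of this section, write $n=kM^x$ and $\ell=kM^{x'}$.

\begin{proof}[Proof of part (c)]
Let $\rho=\frac12-\frac s4$, $h_n=M^{x/2}$ and $r_n=M^{\rho+(s-x)/2}$. Since $s\le2$, we have $r_n\in[1,M]$. Moreover,
\[
h_n\frac{r_n}{M}=M^{-\rho}\le M^{-\rho}h_\ell,\qquad
h_n\frac{\ell}{nr_n}=M^{x'-s/2-\rho}\le M^{-\rho}h_\ell.
\]
So each term of \eqref{eq:dual} is at most $M^{-\rho}h_\ell$, and Lemma~\ref{lem:layers} applies with $\lambda=M^\rho/|\K|$.
\end{proof}

To avoid the factor $|\K|$ in parts (a) and (b), we make the terms of \eqref{eq:dual} decay geometrically.

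\begin{lemma}\label{lem:smooth}
Let $k\ge M$, and let $H:[-1,s+1]\to\R$ be twice differentiable with $\frac14\le H'\le\frac34$ and $|H''|\le\frac12$. Suppose that for every $x\in[0,s]$, with $a=H'(x)$ and $b=1-a$,
\begin{equation}\label{eq:gaps}
H(x-a)-H(x)+a\ge\rho\qquad\text{and}\qquad H(x+b)-H(x)\ge\rho.
\end{equation}
Then $\alpha^*(M,k,K)\ge M^\rho/600$.
\end{lemma}
\begin{proof}
Take $h_n=M^{H(x)}$ and $r_n=M^b$, and put $\xi_n=x-a$, so that $x+b=\xi_n+1$. The bounds on $H'$ imply that for all $\xi\in[-1,s+1]$,
\begin{equation}\label{eq:decay}
H(\xi)+\min(x'-\xi,0)\le H(x')-|x'-\xi|/4.
\end{equation}
Consequently,
\begin{align*}
h_n\psi_{r_n}(\ell/n)
&\le M^{H(x)-a+\min(x'-\xi_n,0)}+M^{H(x)+\min(x'-\xi_n-1,0)} &&\text{by \eqref{eq:psi}}\\
&\le M^{-\rho}\sum_{\xi\in\{\xi_n,\,\xi_n+1\}}M^{H(\xi)+\min(x'-\xi,0)} &&\text{by \eqref{eq:gaps}}\\
&\le M^{-\rho}h_\ell\sum_{\xi\in\{\xi_n,\,\xi_n+1\}}M^{-|x'-\xi|/4}. &&\text{by \eqref{eq:decay}}
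\end{align*}
The map $x\mapsto x-H'(x)$ has derivative at least $\frac12$. The numbers $\xi_n$, for $n\in\K$, are therefore at least $\frac12\log_M2$ apart. When we sum over $n$, each of the two families of terms contributes at most $2\sum_{i\ge0}2^{-i/8}<25$. Thus \eqref{eq:dual} holds with $\lambda=M^\rho/50$.
\end{proof}

\begin{proof}[Proof of parts (a) and (b)]
For (a), apply Lemma~\ref{lem:smooth} with $H(x)=x/2$ and $\rho=1/4$.

For (b), we may assume $\epsilon<1$. Put $\omega=(1-\epsilon/4)\pi/s$ and
\[
H(x)=\frac x2-\frac18\ln\cos\big(\omega(x-s/2)\big).
\]
Then $H'=\frac12+\eta$, where $\eta=\frac\omega8\tan(\omega(x-s/2))$, and $H''=\frac{\omega^2}{8}+8\eta^2$. For large $s$ and $x\in[-1,s+1]$, the argument of the cosine has absolute value at most $(1-\epsilon/8)\pi/2$. Hence, uniformly on this interval,
\[
\eta=O_\epsilon(s^{-1}),\qquad H''=O_\epsilon(s^{-2}),\qquad H'''=O_\epsilon(s^{-3}).
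\]
In particular, the derivative conditions of Lemma~\ref{lem:smooth} hold for large $s$. By Taylor's theorem, the left sides in \eqref{eq:gaps} equal $ab+\frac{a^2}{2}H''(x)$ and $ab+\frac{b^2}{2}H''(x)$, up to $O_\epsilon(s^{-3})$. Since $a=\frac12+\eta$ and $b=\frac12-\eta$, both equal
\[
\frac14-\eta^2+\frac{H''(x)}{8}+O_\epsilon(s^{-3})=\frac14+\frac{\omega^2}{64}+O_\epsilon(s^{-3}).
\]
This is at least $\frac14+(1-\epsilon)\frac{\pi^2}{64s^2}$ once $s\ge s_0(\epsilon)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:every}}\label{proof:every}
\begin{proof}
For a positive vector $h=(h_n)_{n\in\K}$, define
\[
(Fh)_n\triangleq\max_{r\in[1,M]}\ \min_{\ell\in\K}\ \frac{h_\ell}{\psi_r(\ell/n)}.
\]
Let $A<\infty$ be the maximum of $1/\psi_r(\ell/n)$ over all $r,\ell,n$. Since $\psi_r\le1$, we have $\min_\ell h_\ell\le(Fh)_n\le A\min_\ell h_\ell$. So the continuous map $h\mapsto Fh/\min_\ell h_\ell$ sends the cube $[1,A]^{\K}$ into itself. Brouwer's fixed point theorem gives a positive $h$ and a number $\Lambda\ge1$ with $Fh=\Lambda h$.

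The inequality $Fh\le\Lambda h$ says that the weights $w(n)=1/h_n$ are $\Lambda$-admissible. By Lemma~\ref{lem:admissible}, they give loss at most $9\Lambda$.

The inequality $Fh\ge\Lambda h$ gives, for each $n$, an $r_n$ such that $h_n\psi_{r_n}(\ell/n)\le h_\ell/\Lambda$ for all $\ell\in\K$. By Lemma~\ref{lem:layers}, $\alpha^*\ge\Lambda/(12|\K|)$. Combining the two bounds proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:seed}}\label{proof:seed}
\begin{proof}
The caps ensure that $|\L|\le MK'\le K$. Let $\rho=\frac14+\delta(s')$, and let $W$ be the sine profile of the window $[k,K']$. Choose a real $n\in(k,K')$ that maximizes $W(n)V(n)$. By Lemma~\ref{lem:sine} and the maximality of $n$, every $r\in[1,M]$ satisfies at least one of
\begin{align}
&V(nr)\le M^\rho\,V(n),\label{eq:pool}\\
&nr/M\ge k\quad\text{and}\quad\frac{V(nr/M)}{nr/M}\le M^\rho\,\frac{V(n)}{n}.\label{eq:single}
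\end{align}
Let $\tau$ be the power of $\beta$ in $\big(\frac{V(n)}{2\beta n},\frac{V(n)}{2n}\big]$. It belongs to $\T_\beta$. It suffices to find a $q\in\Q$ such that, given the draw $(\tau,q)$, the claimed bound holds with probability at least $1/3$.

Let $t_j$ be the number of points that agent $j$ selects at threshold $\tau$ if it is active. Let $P$ be the union of all $M$ of these sets, and let $T=|P|=\sum_jt_j$. Lemma~\ref{lem:threshold} gives $f(P)\ge V(n)/(2\beta)$.

\emph{Case 1: either $T\le n$, or $n<T\le Mn$ and \eqref{eq:pool} holds for $r=T/n$.} Then $V(\max\{k,T\})\le M^\rho V(n)$. For $q=1$ the output is $P$, whose loss is at most $2\beta M^\rho$.

\emph{Case 2: otherwise.} Now either $T/M>n$, or \eqref{eq:single} holds for $r=T/n$. In both situations $T/M\ge k$, and since $V(y)/y$ is nonincreasing,
\begin{equation}\label{eq:density}
V(y)\le M^\rho\,\frac{V(n)}{n}\,y\le2\beta M^\rho\tau y\qquad\text{for all }y\ge T/M.
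\end{equation}
Number the agents so that $t_1\ge\dots\ge t_M$. Grouping the indices into intervals $[q,\beta q)$ gives $T\le\sum_{q\in\Q}\beta q\,t_q$. Choose $q\in\Q$ with $t_q\ge T/(\beta q|\Q|)$.

With probability at least $1-1/e$, one of the first $q$ agents is active. Since $\E|\L|=T/q$, Markov's inequality gives $|\L|\le4T/q$ with probability at least $3/4$. Both events hold with probability at least $3/4-1/e>1/3$. When they do,
\begin{align*}
V(\max\{k,|\L|\})&\le V(4T/q) &&4T/q\ge T/M\ge k\\
&\le8\beta M^\rho\,\tau T/q &&\text{by \eqref{eq:density}}\\
&\le8\beta^2|\Q|M^\rho\,\tau t_q &&\text{choice of $q$}\\
&\le8\beta^2|\Q|M^\rho f(\L), &&\text{Lemma~\ref{lem:threshold} and monotonicity}
\end{align*}
as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}\label{proof:det}
\begin{proof}[Proof of part (a)]
For the upper bound, let each agent run $\texttt{DMGT}(v/(2k),\lfloor k/M\rfloor)$, so that $|\L|\le k$. If some agent reaches its cap, then $f(\L)\ge v/(4M)$. Otherwise $f(\L)\ge V(k)-v/2=v/2$, as in the proof of Lemma~\ref{lem:threshold}.

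For the lower bound, let each point be a positive integer, let $f$ count distinct integers, and announce $v=k$. Given a $K$-element set of integers, record for each agent the positions it selects when shown that set in increasing order. This colors the $K$-element sets with finitely many colors. By Ramsey's theorem, there is an infinite set $Y$ all of whose $K$-element subsets have the same color. So on increasing sequences from $Y$, agent $j$ always selects the same $t_j$ positions. Let agent $j^*$ attain $t=\min_jt_j$.

If $t=0$, give such a sequence to agent $j^*$ and nothing to the others. The output is empty and the loss is infinite. If $t\ge1$, choose $c_1<\dots<c_t$ in $Y$, with at least $K$ elements of $Y$ below $c_1$ and between any two consecutive $c_i$. For each $j$ there is then an increasing sequence of length $K$ from $Y$ that has $c_1,\dots,c_t$ in the first $t$ positions selected by agent $j$. Give agent $j^*$ its whole sequence, and end every other stream immediately after $c_t$.

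Since the agents are online, each selects exactly $c_1,\dots,c_t$. Hence $|\L|=Mt$ and $f(\L)=t$. The stream of agent $j^*$ shows that $V(\ell)=\ell$ for all $\ell\le K$. So $v$ is correct, feasibility forces $Mt\le K$, and the loss is at least $M$.
\end{proof}

\begin{proof}[Proof of part (b)]
For the upper bound, let each agent run $\texttt{DMGT}(v/(2k),k)$. The pool has value at least $v/2$ by Lemma~\ref{lem:threshold}. The argument for \eqref{eq:two-options} shows that it contains at most $k$ points of value at least $v/(2\sqrt M)$. By Lemma~\ref{lem:threshold} again, a central run of $\texttt{DMGT}(v/(4k\sqrt M),k)$ has value at least $v/(4\sqrt M)$.

For the lower bound, announce $v=k$ and draw independent $(n,\sqrt M,n)$-layers on disjoint atoms, one for each $n\in\K$. Every point has weight $1$. Begin with layer $n=k$, and present the points of each layer in a fixed interleaving. If the central set reaches size $2n$ during layer $n$, abandon that layer and begin layer $2n$. If layer $n$ ends before this happens, stop.

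Completing any layer produces an instance with $V(k)=k$, so a feasible protocol never holds more than $K$ points. The process therefore stops after some complete layer $n\in\K$, with $n\le\max\{k,|\L|\}<2n$ and $V(n)=n$.

Condition on everything that precedes a given layer. The points that an agent would forward from the complete layer depend only on its own part of that layer. Abandoning the layer can only remove some of them. By property (iii), a special point is forwarded from this layer with probability at most $MB/N$. For $N>|\K|MB$, some outcome thus has no forwarded special point in any layer. Since the protocol is deterministic, that outcome defines a fixed instance.

On this instance, the common parts of layer $n'$ have weight at most $4n'/\sqrt M$, and each point of $\L$ covers private weight at most $1/\sqrt M$. Therefore
\[
f(\L)\le\sum_{n'\in\K,\ n'\le n}\frac{4n'}{\sqrt M}+\frac{2n}{\sqrt M}\le\frac{10n}{\sqrt M},
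\]
and $\loss(\L)\ge\sqrt M/10$.
\end{proof}

\end{document}
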